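# Active Learning with Varying Workers of Unknown Expertise: Near-Optimal Policies and Their Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Bayesian active learning from workers who are randomly available and whose expertise must be learned along with the target. We reduce this problem to planning for one worker. The resulting policy matches the optimal adaptive policy up to $\epsilon$, for every bounded loss, and the reduction's overhead in rounds does not depend on the number of workers. For multi-label learning with unknown label subsets, this gives a polynomial-time policy with polylogarithmic overhead. For arbitrary finite models of expertise with noiseless or separated answers, we determine the polynomial-time threshold. On instances of size $N$, overhead $O(N^\gamma)$ is achievable for every $\gamma>0$, while overhead $N^{o(1)}$ is W[1]-hard. Quasi-polynomial time gives polylogarithmic overhead. We also show that unknown expertise makes the availability distribution essential: a learner without it can need almost quadratically many rounds.

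## 1. Introduction

A learner who buys labels from a crowd can question only the workers who are present. Fern et al. (2017) model this by drawing the available queries i.i.d. from a distribution $P_c$. For adaptive submodular objectives (Golovin and Krause, 2011), they show that a greedy policy ignorant of $P_c$ competes with the best policy that knows it. They assume that every worker's expertise is known, and leave open the problem of learning it at the same time.

That problem has no diminishing returns. If a worker is either always right or always wrong, with equal probability, her first answer says nothing about the target, while her second may be decisive. The learner must decide whom to test, for how long, and whether she will return to repay the effort.

We solve this problem for the learner's actual loss. The benchmark is the optimal $k$-round policy that knows $P_c$, which may correlate workers arbitrarily. Our *overhead* is the number of rounds we use, divided by $k$.

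1. With exact single-worker planning, overhead $O((1+H)\epsilon^{-2}\log(2k/\epsilon))$ suffices, where $H$ is the entropy of the target alone (Theorem 7).
2. In the model of Fern et al. with unknown label subsets, the same overhead is achieved in polynomial time (Theorem 9).
3. For general finite types, with accuracy and noise separation fixed, we obtain overhead $O(N^\gamma)$ in polynomial time and polylogarithmic overhead in quasi-polynomial time (Theorem 11). Overhead $N^{o(1)}$ is W[1]-hard (Theorem 12).
4. These policies need only samples from $P_c$. Without them, $k^{2-\gamma}$ rounds can be useless (Theorem 13).

Two lines of earlier work are closest. The first treats everything unknown as one hidden variable. Golovin et al. (2010) approximate the cost of exact identification within the logarithm of its support size. Chen et al. (2017) allow noise, with a polylogarithmic factor that depends on the noise level. For $W$ workers with $m$ types each, the support has size at least $m^W$. These factors are then at least linear in $W$, and they assume a fixed query set. The second line estimates expertise directly, through heuristics (Li et al., 2015) or with worst-case guarantees in particular models (Karger et al., 2014; Awasthi et al., 2017). It does not compare with the optimal policy for the given instance.

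Our proofs borrow several tools. Decoupling by prices follows Whittle (1988), exponential prices follow Awerbuch et al. (1993), and the fractional construction follows continuous greedy (Calinescu et al., 2011). Lemma 2 is due to Jayram (2009). Charging progress to the target's entropy is familiar from Russo and Van Roy (2016). The general planner combines generalized binary search (Kosaraju et al., 1999) with recursive greedy (Charikar et al., 1999). Rohwedder and Zenklusen (2026) obtain similar time trade-offs for submodular decision processes with explicit states, whereas even one worker has exponentially many belief states.

## 2. Active Learning with Varying Workers

This section reduces the crowd to a single worker. The policy runs in phases, and each phase gains information in proportion to what any $k$-round policy could still learn. We take $P_c$ to be listed explicitly until Lemma 8. Running times count arithmetic operations.

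### 2.1. Policies and Risk

A hypothesis $h$ is drawn from a known prior $p$ on a finite set $\mathcal H$, with entropy $H$. Each worker $w\in[W]$ has a hidden *type* $\theta_w$. Given $h$, the types are independent with known laws.

There are finite sets $Q$ of queries and $O$ of answers. Given $h$ and the types, answers are independent, and $w$ answers $q$ according to a known law $P_w(\cdot\mid q,h,\theta_w)$. Persistent mistakes can be encoded in the type. Conditioning on past answers preserves this structure.

In each round an independent set $C\sim P_c$ of workers is present, and the policy puts at most one query to one of them. For a loss $\ell(h,a)\in[0,1]$ over finitely many decisions $a$, the *risk* of a policy is the expected loss of the Bayes decision at the end.

**Definition 1** *A policy is $\epsilon$-optimal for horizon $k$ if, for every loss, its risk exceeds that of every $k$-round policy by at most $\epsilon$. If it uses at most $l$ rounds, its overhead is $l/k$.*

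The *record* lists the worker, query and answer of each round, together with any coins tossed before that round's set is seen. A *permutation policy* uses the record to choose an ordered list of workers, with a query for each, and asks the first listed worker present. For each loss, some deterministic permutation policy is optimal: order the workers by their best continuation risk, as in Lemma 10 of Fern et al.

We use the squared Hellinger distance
$$D(P,P')=\tfrac12\|\sqrt P-\sqrt{P'}\|_2^2=1-\textstyle\sum_\tau\sqrt{P(\tau)P'(\tau)}.$$
It is convex, cannot increase under data processing, and satisfies $D\le \mathrm{TV}\le\sqrt{2D}$ and $2D\le\mathrm{KL}$. It obeys the triangle inequality up to a factor of 2. Moving one argument by $t$ in total variation changes it by at most $\sqrt{2t}$.

Suppose a record $\tau$ has law $P_h$ given $h$, and marginal law $\bar P$. Define its *gain* $G=\mathbb E_hD(P_h,\bar P)$, and let $GE=\mathbb E_{h,h'}D(P_h,P_{h'})$ for independent $h,h'$. When $\tau$ is determined by $h$, $GE$ is the Gibbs error used by Fern et al. The facts above give
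$$G\le GE\le4G\le2I(h;\tau).\tag{1}$$

**Lemma 2** *(Jayram, 2009) Fix a permutation policy and two laws for each worker's behavior, with workers independent. Let $P_A$ be the law of the record when the workers in $A$ follow their first law and the others their second. Then $D(P_{[W]},P_\emptyset)\le4\sum_wD(P_{\{w\}},P_\emptyset)$.*

**Proof** The probability of a record factors over workers. For disjoint $A,A'$ this gives $P_AP_{A'}=P_{A\cup A'}P_\emptyset$, so $D(P_A,P_{A'})=D(P_{A\cup A'},P_\emptyset)$. For disjoint blocks $A_1,\dots,A_n$, the variance inequality gives
$$\textstyle\sum_{i<j}D(P_{A_i},P_{A_j})\le n\sum_iD(P_{A_i},P_\emptyset).$$
By averaging over perfect matchings, some way of merging the blocks in pairs multiplies $\sum_iD(P_{A_i},P_\emptyset)$ by at most $n/(n-1)$. Pad $W$ to a power of two and merge repeatedly. The total factor is at most $\prod_{i\ge1}(1-2^{-i})^{-1}<4$. ■

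### 2.2. Planning for a Single Worker

A *single-worker problem* consists of a worker, a law $\nu$ of $(h,\theta)$, and a nondecreasing step function $\lambda:(0,1]\to[0,\infty]$, the *price curve*.

In each step a *plan* uses its own record to choose a query and a *level* $u$, where $u=0$ or $\lambda(u)<\infty$. An independent uniform *rank* $U\in(0,1]$ is drawn. If $U\le u$, the query is answered and the plan pays $\lambda(U)$. The plan sees only whether it was answered, and the answer. It can, however, sample $U$ from its conditional law.

Let $\mathrm{price}(\sigma)$ be the expected total payment of a plan $\sigma$. Its gain can be written
$$G(\sigma)=\mathbb E\,\varphi(\text{final posterior}),\qquad \varphi(\mu)=1-\textstyle\sum_h\sqrt{\nu(h)\mu(h)},\tag{2}$$
where $\varphi$ is convex with values in $[0,1]$.

**Definition 3** *For positive integers $\alpha,\beta$, an $(\alpha,\beta)$-planner with tolerance $\zeta$ returns a plan $\sigma$ of at most $\beta k$ steps such that, for every $k$-step plan $\sigma^*$,*
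$$\alpha G(\sigma)-\mathrm{price}(\sigma)/\beta\ \ge\ G(\sigma^*)-\mathrm{price}(\sigma^*)-\zeta.$$

Backward induction is a $(1,1)$-planner. Section 3 gives efficient planners.

**Lemma 4** *After replacing $(\alpha,\beta)$ by $(2\alpha,4\beta)$, we may assume that returned plans use levels at most $1/2$ and satisfy $\mathrm{price}(\sigma)\le\alpha\beta G(\sigma)$.*

**Proof** In each step, advance $\sigma$ with probability $1/2$ and otherwise idle. This can be done at level $u/2$, with the coin sampled afterwards from its conditional law, and the price does not increase. Given four times as many steps, $\sigma$ finishes with probability at least $1/2$, independently of its answers. By (2), half the gain is kept. If the price inequality fails, the empty plan is better. ■

Prices $\Lambda(C)$ on availability sets induce a price curve for each worker $w$. Lay the sets along $(0,1]$ as intervals of length $P_c(C)$. Put those containing $w$ first, in increasing order of price, and give the others price $\infty$.

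For a level $u$, let $a(C)$ be the fraction of the interval of $C$ below $u$. This *acceptance function* has $\mathbb E\,a(C)=u$, and the step costs $\mathbb E[a(C)\Lambda(C)]$. No rule that serves $w$ with probability $u$ is cheaper.

### 2.3. Choosing Plans for the Crowd

Fix the history at the start of a phase, and let $p$ denote the posterior. What remains learnable is measured by
$$\Delta=\max_\pi\min_R\ \mathbb E_hD(P^\pi_h,R),$$
where $\pi$ ranges over deterministic $k$-round permutation policies and $R$ over laws of records.

Fix $\eta\in(0,1)$, and put $M=2W$ and $T=\beta k$. We build distances $d_i(h,h')$ and loads $y_i(C)$, starting from zero. Define
$$F_i=\mathbb E_{h,h'}\min(1,d_i(h,h')),\qquad K_i=\{h:\mathbb E_{h'}\min(1,d_i(h,h'))\le1/8\}.$$

For $i=0,\dots,M-1$, while $F_i\le1/16$, call the planner for every worker $w$. Use the law of $(h,\theta_w)$ conditioned on $h\in K_i$, prices $\Lambda_i(C)=\eta e^{y_i(C)}/k$, and tolerance $\eta/W$. Let $\sigma_{i,w}$ be the returned plan and $a_{i,w,t}$ its acceptance function at step $t$. Set
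$$d_{i+1}(h,h')=d_i(h,h')+\frac1M\sum_wD(P_h^{\sigma_{i,w}},P_{h'}^{\sigma_{i,w}}),$$
$$y_{i+1}(C)=y_i(C)+\frac1{MT}\sum_w\sum_{t\le T}\mathbb E[a_{i,w,t}(C)\mid h\in K_i].$$
Write $d,y,F$ for the final values and $K$ for the last set $K_i$ used. The sets $K_i$ decrease.

**Lemma 5** *We have $p(K)\ge1/2$, $d\le1$ on $K\times K$, $\mathbb E\,e^{y(C)}\le9\alpha/\eta$, and $\Delta\le56\alpha F+8\eta$.*

**Proof** Consider an executed iteration $i$. Markov's inequality gives $p(K_i^c)\le8F_i\le1/2$. For $h,h'\in K_i$, some $h''$ has $d_i(h,h'')+d_i(h',h'')\le1/4$, so $d_i(h,h')\le1/2$. An iteration raises each distance and each load by at most $1/2$. Hence $d_{i+1}\le1$ on $K_i\times K_i$, which proves the first two claims.

Put $g_i=\sum_wG(\sigma_{i,w})$ and $\Pi_i=\eta\,\mathbb E\,e^{y_i(C)}$. Counting only pairs in $K_i$ and using (1),
$$F_{i+1}-F_i\ge g_i/(4M).\tag{3}$$
Since $e^x\le1+2x$ on $[0,1]$,
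$$\Pi_{i+1}-\Pi_i\le\frac2{M\beta}\sum_w\mathrm{price}(\sigma_{i,w})\le\frac{2\alpha g_i}M\le8\alpha(F_{i+1}-F_i).$$
Thus $\Pi_i\le\eta+8\alpha F$ throughout, which proves the third claim.

Now fix $\pi$. Let $R$ be the law of its record when each worker independently draws her own pair $(h,\theta_w)$ conditioned on $h\in K_i$.

Define a plan $\sigma_w^*$ that simulates $\pi$. Its query is the one $\pi$ has for $w$, and its level is the probability that $\pi$ selects $w$. When unanswered, it samples that round's outcome as under $R$, conditioned on $w$ not being selected. Every such simulation has law $R$. Since $\pi$ serves at most one worker per round,
$$\textstyle\sum_w\mathrm{price}(\sigma_w^*)\le k\,\mathbb E\,\Lambda_i(C)=\Pi_i.$$

Apply Lemma 2 for each $h\in K_i$, with each worker's law given $h$ as her first law and her law under $R$ as the second. Averaged over $h\in K_i$, the term for $w$ is at most $G(\sigma^*_w)$. Therefore
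$$\mathbb E_hD(P_h^\pi,R)\le p(K_i^c)+4\textstyle\sum_wG(\sigma_w^*)\le8F+4(\alpha g_i+\Pi_i+\eta).$$
By (3), $\Delta\le8\eta+40\alpha F+16\alpha M(F_{i+1}-F_i)$. If all $M$ iterations are executed, average over $i$. Otherwise $F>1/16$ and $\Delta\le1\le16F$. ■

### 2.4. Running the Plans Together

Each worker independently draws a uniform index $i\in\{0,\dots,M-1\}$ and a uniform delay in $\{0,\dots,T-1\}$. After the delay we run $\sigma_{i,w}$ on her, or nothing if iteration $i$ was not executed. In the *ideal process* these plans run side by side for $2T$ steps, with independent ranks.

At a given step, let $u_w$ and $a_w$ be the level and acceptance function of $w$. Put
$$S(C)=\textstyle\sum_wa_w(C),\qquad B=\lceil10\ln(500\alpha T^2/\eta^5)\rceil.$$
The step is *congested* if $\mathbb E_C[S(C)\mathbf 1\{S(C)>B\}]>\eta^2/T$.

The real phase spends a Poisson($2B$) number of rounds on each step. In a round whose set satisfies $S(C)\le B$, it picks worker $w$ with probability $c_wa_w(C)/B$, where $c_w=-\ln(1-u_w)/(2u_w)\le1$. In other rounds it picks nobody. A worker is queried the first time she is picked in a step. The phase ends early at a congested step or after $8BT$ rounds.

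**Lemma 6** *The record $\tau$ of the phase satisfies $I(h;\tau)\ge F/32-4\eta$.*

**Proof** In the ideal process the workers' records are independent given $h$. Their Hellinger distances between $h$ and $h'$ sum to $d(h,h')$. The distance between the complete ideal records is therefore at least $1-e^{-d(h,h')}\ge\frac12\min(1,d(h,h'))$.

We next bound congestion under any $h'\in K$. Fix a step and a set $C$, and let $m_h=\mathbb E[S(C)\mid h]$. The uniform delays and the inequality $p(\cdot\mid K)\le2p(\cdot\mid K_i)$ give $\mathbb E[m_h\mid h\in K]\le2y(C)$.

Applying $P'\le2P+2(\sqrt{P'}-\sqrt P)^2$ to each worker's record gives $m_{h'}\le2m_h+4d(h,h')$. Averaging over $h\in K$, we obtain $m_{h'}\le4y(C)+4$. The terms of $S(C)$ are independent and lie in $[0,1]$, so
$$\mathbb E[e^{S(C)/5}\mid h']\le e^{m_{h'}/4}\le e^{y(C)+1}.$$
Also $S\mathbf 1\{S>B\}\le10e^{S/5-B/10}$. By Lemma 5, the quantity defining congestion has mean at most $250\alpha e^{-B/10}/\eta\le\eta^4/(2T^2)$. Under $h'$, some step is thus congested with probability at most $\eta^2$. By Cauchy–Schwarz, stopping at congestion lowers the distance between $h'$ and any $h$ by at most $\eta$.

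Finally we compare the real phase with the stopped ideal process. The numbers of picks of different workers in a step are independent Poisson variables. Means $-\ln(1-u_w)$ would serve each worker with probability exactly $u_w$. In an uncongested step, the actual means fall short by at most $2\eta^2/T$ in total. The round limit is exceeded with probability at most $(e/4)^{4BT}\le\eta^2$. So the two processes are within $5\eta^2$ in total variation under every $h$.

We allow $6\eta^2$, leaving room for decoding errors in Appendix A. As $1+2\sqrt{12}<8$, the real records under any $h$ and any $h'\in K$ are at distance at least $\frac12\min(1,d(h,h'))-8\eta$. The relaxed triangle inequality gives $\mathbb E_h\min(1,d(h,h'))\ge F/4$ for every $h'$. Hence $GE\ge F/16-8\eta$, and (1) completes the proof. ■

**Algorithm 1** Active Learning with Unknown Expertise

1. Set $\eta=\epsilon^2/(30000\alpha)$.
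2. Repeat $\lceil(1+H)/\eta\rceil$ times:
   - Choose plans for the current posterior as in Section 2.3.
   - Run one phase as above.
   - Update the posterior of $h$, and of each type given $h$.

**Theorem 7** *Given an $(\alpha,\beta)$-planner, Algorithm 1 is $\epsilon$-optimal with overhead*
$$O\big(\alpha\beta(1+H)\epsilon^{-2}\log(2\alpha\beta k/\epsilon)\big).$$
*It calls the planner at most $2W^2$ times per phase.*

**Proof** The information gains of the phases sum to at most $H$ in expectation, so some phase has expected gain at most $\eta$. Lemmas 5 and 6 give $\Delta\le7200\alpha(I(h;\tau)+\eta)$. At the start of that phase, $\mathbb E\Delta\le\epsilon^2/2$.

Fix a loss and an optimal permutation policy $\pi^*$. If $\pi^*$ and its decision rule were started afresh at that moment, their unconditional expected loss would be the optimal risk. Instead, draw a fictitious record from the minimizing law $R$ for $\pi^*$, and apply the same decision rule. This uses only our history, and raises the expected loss by at most $\mathbb E\sqrt{2\Delta}\le\epsilon$. Our final Bayes decision is at least as good. Each phase takes at most $8BT$ rounds, which gives the overhead. ■

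**Lemma 8** *Let $l$ be the round bound of Theorem 7. With $\mathrm{poly}(W,l,1/\epsilon)$ samples in place of $P_c$, and polynomial additional work, we obtain a $4\epsilon$-optimal policy with the same overhead.*

**Proof** Let $r(A)=\Pr(C\cap A\ne\emptyset)$, and let $\hat r$ be its empirical version. By Hoeffding's inequality and a union bound, $|\hat r(A)-r(A)|\le\epsilon/(2Wl)$ for all $A$, with probability $1-\epsilon$. A list selects its $i$th worker with probability $r(\{w_1,\dots,w_i\})-r(\{w_1,\dots,w_{i-1}\})$. So a permutation policy of at most $l$ rounds has record laws within total variation $\epsilon$ under the two distributions.

Form Algorithm 1 for the empirical distribution. In each round its selection probabilities $x_w$ depend only on the record, and satisfy $\sum_{w\in A}x_w\le\hat r(A)$ for all $A$. The vertices of this polymatroid are the selection probabilities of lists (Edmonds, 1970). Any point in it can be decomposed into vertices in polynomial time (Grötschel et al., 1988). We may therefore implement the algorithm as a permutation policy. Transferring it and the optimal policy between the two distributions costs $2\epsilon$, and a bad sample costs $\epsilon$. ■

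## 3. Application: Efficient Learning of Expertise

We now give two planners. Let $N\ge2$ bound $|\mathcal H|$, $W$, $|Q|$, $|O|$, the number of types per worker, $k$ and $1/\epsilon$.

The plans below have explicit states that include their sequence of queries and answers. The final state is sufficient for $h$, so the distances and loads of Section 2.3 can be computed by forward recursion. In backward induction, an optimal level is always zero or a breakpoint of the price curve.

### 3.1. Multi-label Learning with Unknown Label Subsets

Here $h$ assigns a label vector to each example. A type is a subset of the labels, drawn from a listed prior independently of $h$. Shown an example, a worker annotates the labels in her subset, and so also reveals the subset.

**Theorem 9** *In this model, given samples from $P_c$, there is a polynomial-time $\epsilon$-optimal policy with overhead $O((1+H)\epsilon^{-2}\log(2k/\epsilon))$.*

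**Proof** We give a $(32,2)$-planner. For a set $A$ of examples, let $f_\theta(A)$ be the probability that type $\theta$ departs from her most likely answer on some example in $A$. This is a coverage function. For any plan in this model, $GE$ is the probability that two independent hypotheses give different runs with the same type, ranks and coins.

Given $\sigma^*$, let $\sigma^\circ$ feed it the most likely answers for the observed type, stopping once the answered set $A$ has $f_\theta(A)>1/2$. Given the type, ranks and coins, $\sigma^*$ takes each step of $\sigma^\circ$ with probability at least $1/2$. So $\mathrm{price}(\sigma^\circ)\le2\,\mathrm{price}(\sigma^*)$. Also $G(\sigma^*)\le GE(\sigma^*)\le2\,\mathbb Ef_\theta(A)$, since two runs can differ only if one leaves the most likely path.

Call a plan *scripted* if its levels ignore the label values and, after its first answered example $x$, it follows the greedy order for $f_\theta$ starting from $\{x\}$. Making $\sigma^\circ$ scripted with the same levels keeps a $1-1/e$ fraction of $f_\theta$ (Nemhauser et al., 1978). Hence some scripted plan satisfies
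$$4\,\mathbb Ef_\theta(A)-\mathrm{price}/2\ \ge\ G(\sigma^*)-\mathrm{price}(\sigma^*).$$
Backward induction maximizes the left side in polynomial time. Its state is the step, the first example, the type and the number of answers.

For a fixed $\theta$ and $A$, the Gibbs error is at least one minus the largest probability of an answer vector. If that probability exceeds $1/2$, it equals $1-f_\theta(A)$. So the Gibbs error is at least $f_\theta(A)/2$, and scripted plans have $G\ge\mathbb Ef_\theta(A)/8$ by (1). Now apply Theorem 7 and Lemma 8. ■

### 3.2. Arbitrary Types

Call a model *$\delta$-separated* if, for each worker and query, any two of the answer distributions are equal or at least $\delta$ apart in total variation. We take $N\ge1/\delta$.

Every model whose answers are determined by $(h,\theta_w)$ has $\delta=1$. This includes workers who abstain, lie or err persistently in arbitrary patterns. The model of Dawid and Skene (1979), with confusion matrices on a grid of spacing $\delta$, is also $\delta$-separated. Types need not be identifiable.

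**Lemma 10** *For $2\le b\le N$, $\delta$-separated models have a $(2,O(b^2\delta^{-2}\log^5N))$-planner with any inverse-polynomial tolerance and running time $N^{O(\log N/\log b)}$.*

The proof is in Appendix A. With Theorem 7, Lemma 8 and $H\le\ln N$, it gives our main algorithmic result.

**Theorem 11** *For every $\delta$-separated model and $2\le b\le N$, given samples from $P_c$, there is an $\epsilon$-optimal policy with overhead $O(b^2\delta^{-2}\epsilon^{-2}\log^7N)$ and running time $N^{O(\log N/\log b)}$.*

For fixed $\epsilon$ and $\delta$, the choice $b=2$ gives polylogarithmic overhead. The choice $b=N^{\gamma/3}$ gives overhead $O(N^\gamma)$ in time $N^{O(1/\gamma)}$.

## 4. Lower Bounds

### 4.1. The Limit of Polynomial Time

We use the following result of Bhattacharyya et al. (2021, Theorem 5.1). Given vectors $v_1,\dots,v_n$ and $y\ne0$ over $\mathbb F_2$ and a parameter $r$, it is W[1]-hard to distinguish two cases:

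- YES: $y$ is a sum of at most $r$ of the vectors.
- NO: $y$ is not a sum of at most $4r$ of them.

**Theorem 12** *Let $g$ be computable, nondecreasing and unbounded. Unless W[1] has randomized fixed-parameter algorithms, no polynomial-time policy is $1/8$-optimal with overhead $N^{1/g(N)}$. This holds with two hypotheses, $\delta=1$, and one uniformly random worker per round.*

**Proof** Exhaustive search handles $n$ below any computable function of $r$, so take $n$ large in terms of $r$. Let $s$ be a power of two in $[n^{1/r},2n^{1/r})$. Put $m=ns^{8r}$, $W=20s^r$ and $k=16rW\lceil\ln W\rceil$. All are at most $n^{O(1)}$.

Let $h$ be a uniform bit, and use 0–1 loss. For each value of $h$, draw $m$ uniform $\mathbb F_2$-linear maps into $\mathbb F_s$ that send $y$ to $h$. A type is a uniform index in $[m]$, which together with $h$ selects a map $\phi$. Query $i$ asks whether $\phi(v_i)=0$.

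Let $\mathbf 1_V$ indicate that $\phi$ vanishes on $V$. By Hoeffding's inequality, with probability $1-o(1)$ both samples estimate the mean of $\mathbf 1_V$ within $s^{-4r}$, for every $V$ spanned by at most $4r$ input vectors.

In the YES case, ask every worker about the vectors summing to $y$. With probability $1-o(1)$, all workers appear often enough in $k$ rounds. A worker answers yes throughout with probability at least $s^{1-r}-s^{-4r}\ge s^{-r}$ if $h=0$, and never if $h=1$. The optimal risk is at most $e^{-20}+o(1)$.

In the NO case, none of these subspaces contains $y$. So the means of $\mathbf 1_V$ under the two hypotheses differ by at most $2s^{-4r}$. Put $t=\lfloor\sqrt s/2\rfloor$. Let $e_j$ be the largest difference between the two means of $\mathbf 1_Vf$. Here $V$ ranges over such subspaces of dimension $j$, and $f$ over decision trees of depth at most $t$ with $|f|\le1$. Then $e_{4r}\le4s^{-4r}$.

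For $j<4r$, follow the path in $f$ that answers yes exactly on vectors in $V$, and let $c$ be its leaf value. Splitting by the first departure from this path gives
$$\mathbf 1_Vf=c\,\mathbf 1_V+\sum_i\mathbf 1_{V+\langle v_i\rangle}\,(f-c)\,\mathbf 1\{\text{the run reaches the path node querying }v_i\},$$
where the sum is over path nodes with $v_i\notin V$. Hence $e_j\le2s^{-4r}+2te_{j+1}$, and $e_0\le8(2t/s)^{4r}\le8s^{-2r}$.

In $N^{1/g(N)}k$ rounds, with probability $1-o(1)$ no worker appears more than $t$ times. Fix the attendance and the policy's coins, and switch the workers from $h=0$ to $h=1$ one at a time. The law of the decision changes by at most $We_0=o(1)$, so the risk is $1/2-o(1)$. Simulating the policy therefore distinguishes the two cases. ■

### 4.2. The Cost of Not Knowing the Availability Distribution

**Theorem 13** *Fix $\gamma\in(0,1)$. For large $k$, the model of Section 3.1 has an instance with two hypotheses and $N=k^{O(1/\gamma)}$, and a family of distributions $P_c$, with the following properties. A policy that knows $P_c$ has error $o(1)$ after $k$ rounds. Every policy given neither $P_c$ nor advance samples has error $1/2-o(1)$ after $k^{2-\gamma}$ rounds on some member of the family.*

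**Proof** There are $k^3$ examples and $k^3$ labels. Label $j$ of example $j$ equals the uniform bit $h$, and all other labels are zero. Each worker knows one uniformly random label. A first query to her reveals $h$ with probability $k^{-3}$, and a second can reveal it for certain.

Put $A=\lceil3/\gamma\rceil$ and $W=k^{3A+5}$. Make each worker a *regular* independently with probability $k^2/W$. Workers attend independently, regulars with probability $k^{-2}\ln k$ and the others with probability $k^{-5}\ln k$. The family consists of the outcomes with at least $k^2/2$ regulars, which have total probability $1-o(1)$.

An informed policy queries new regulars during the first $k/2$ rounds. With probability $1-o(1)$, it reaches at least $k/4$ of them and one of these returns in the remaining rounds.

Now run an uninformed policy for $l\le k^{2-\gamma}$ rounds. The expected number of regulars seen more than $A$ times is at most $k^2(k^{-\gamma}\ln k)^A=o(1)$. A worker seen at most $A$ times has posterior probability at most $2(k^2/W)k^{3A}=2k^{-3}$ of being a regular. So with probability $1-o(1)$ no regular is ever queried.

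Some queried non-regular returns with probability at most $l^2k^{-5}\ln k=o(1)$. Some first query reveals $h$ with probability at most $lk^{-3}=o(1)$. Otherwise every label seen is zero. Averaging over the family proves the claim. ■

With known expertise, revealing $h$ in this instance is an adaptive submodular objective, and the greedy policy of Fern et al. needs no knowledge of $P_c$. The gap is caused by having to learn the expertise.

## 5. Conclusions

Learning a target together with the expertise of a varying crowd reduces to single-worker planning, at a cost in rounds independent of the size of the crowd. For separated finite models, polynomial time achieves overhead $O(N^\gamma)$ for every $\gamma>0$ and, under a standard assumption, does not achieve $N^{o(1)}$. Two questions remain. Theorem 7 needs no separation, and we do not know whether Theorem 11 does. The number of availability samples required lies between the bounds of Theorem 13 and Lemma 8.

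## Appendix A. Proof of Lemma 10

Let $L=\lceil c\ln N\rceil$ for a large constant $c$. An error is *negligible* if the choice of $c$ makes it smaller than any prescribed inverse polynomial. By (2), a plan loses nothing by stopping whenever it would pay more than 1. We therefore set $\lambda=\infty$ wherever $\lambda>1$.

Let $Z$ be the set of pairs $z=(h,\theta)$. An *exact query* returns the worker's answer distribution for that query, which is a function of $z$. By separation, it can be decoded from $O(L/\delta^2)$ answers with negligible failure probability. We analyze plans, and compute with them in Section 2.3, as if decoding never failed. Failures add at most $\eta^2$ to the total variation in Lemma 6, as allowed there.

### A.1. From Prices to Depth

Call a rank *lucky* if it is at most $1/(bk)$. By binomial tail bounds, the $k$ ranks satisfy both of the following conditions except with negligible probability:

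- At most $\lceil L/\ln b\rceil$ ranks are lucky.
- For every integer $j\ge1$, at most $Lj$ ranks are at most $j/k$.

Define the nondecreasing function
$$\Gamma(0)=0,\qquad\Gamma(d)=\frac d{4L}\,\lambda\Big(\frac d{4Lbk}\Big)\quad(1\le d\le k).$$
Under these conditions, any $d$ answers that are not all lucky cost at least $\Gamma(d)$. For $d\le4L$, one unlucky answer suffices. For $d>4L$, take $j=\lceil d/(4L)\rceil$. At least $d/2$ of the answers then have rank above $d/(4Lk)$.

For a posterior $\mu$ on $Z$, a set $S\subseteq Z$ and a tree $\mathcal T$ of exact queries of depth at most $k$, define
$$\Phi(S)=\mu(S)\,\varphi(\mu(\cdot\mid S)),\qquad\Phi_{\mathcal T}(S)=\sum_{\text{leaves }E}\Phi(S\cap E),\qquad c_{\mathcal T}(S)=\sum_{z\in S}\mu(z)\Gamma(\mathrm{depth}_{\mathcal T}(z)).$$
By convexity, $\Phi$ and $\Phi_{\mathcal T}$ are subadditive over disjoint sets. Let $V(\mu)=\max_{\mathcal T}[\Phi_{\mathcal T}(Z)-c_{\mathcal T}(Z)]\ge0$.

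An *opening* is a plan of at most $k$ steps, with levels at most $1/(bk)$ and at most $\lceil L/\ln b\rceil$ answers. Given $\sigma^*$, form an opening by stopping just before its first unlucky answer, or just before it exceeds the answer limit. Let $\mu$ be the posterior at that point.

Condition on ranks satisfying the two conditions. The rest of $\sigma^*$ pays at least $\Gamma$ of its number of answers, and those answers can be generated from exact ones. By convexity, its value is at most $V(\mu)$. For other ranks its value is at most 1. So, up to negligible error,
$$G(\sigma^*)-\mathrm{price}(\sigma^*)\le\mathbb EV(\mu)-\mathrm{price}(\text{opening}).\tag{4}$$

It remains to approximate $V(\mu)$. Mix $\mu$ with weight $N^2e^{-L}$ of the uniform law on $Z$, so that every atom has mass at least $e^{-L}$. This changes $\Phi_{\mathcal T}(Z)$ negligibly, since it is a Hellinger distance between laws that move negligibly. An optimal tree can be taken to use only finite values of $\Gamma$, which are at most $k$, so its cost also changes negligibly. Expected payments under the original law are at most twice those under the mixture. From now on, $\mu$ is the mixture.

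### A.2. The Recursive Construction

Put $s=100bL$, $\kappa=1/(16sL^2)$ and $\chi=2e^{-L/9}$. We build a tree whose internal nodes have integer *speeds* $n\le k$ with $\Gamma(n)<\infty$. A node reached by $U\subseteq Z$ has *cost* $\mu(U)\Gamma(n)/n$ and *duration* $1/n$. The *score* of a tree is the sum of $\Phi$ over its leaves, minus $\kappa$ times its total cost. Let $J(S)$ be the score of the tree we build on $S$.

For a set $U$, fix a most probable answer to each query, and call it *heavy*. Let $\rho(U)$ be the maximum, over queries, of the fraction of the mass of $U$ giving other answers. There are two options at $U$.

**Split.** Ask a query attaining $\rho(U)$, at speed $\lceil1/(s\rho(U))\rceil$ if that speed is allowed. Continue with both options in each part.

**Sweep.** Choose $d\in\{0,\dots,k\}$ with $sd\rho(U)\le1$ and $\Gamma(d)<\infty$. Starting from $X=U$, make $Ld$ queries at speed $d$. A query $q$ divides $X$ into the part $X^q$ giving the heavy answer of $U$, and the other, *light* parts. Choose $q$ to maximize
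$$g(q)=\Phi(X^q)+\sum_{S'\text{ light}}J(S')-\Phi(X).$$
Attach recursively built trees to the light parts and replace $X$ by $X^q$. The final $X$ is a leaf.

The splits form a fixed tree with fewer than $2|S|$ nodes, on which dynamic programming finds the best options. This makes polynomially many recursive calls, each on a set of mass at most $\mu(S)/s$. The recursion has depth $O(\log N/\log b)$, so the running time is $N^{O(\log N/\log b)}$.

A split multiplies the mass by at most $1-\rho(U)$, so $\sum\rho(U)\le L$ along any path of splits. Each level of recursion thus has duration at most $sL+L$, and every full path has duration $O(bL^3)$.

### A.3. The Score

Let $\kappa_0=0$ and $\kappa_r=(1+18/s)\kappa_{r-1}+4sL\kappa$. We prove by induction on $r$ that, whenever $\mu(S)<s^re^{-L}$,
$$J(S)\ge\Phi_{\mathcal T}(S)-\kappa_rc_{\mathcal T}(S)-\chi\mu(S)\quad\text{for every }\mathcal T.\tag{5}$$
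Since $\kappa_L\le1$, this gives $J(Z)\ge V(\mu)-\chi$. For $r=0$ the set $S$ is empty. For $r\ge1$, fix $\mathcal T$ with finite cost and write $\kappa'=\kappa_{r-1}$.

Let $d(U)$ be the length of the path in $\mathcal T$ that follows the heavy answers of $U$. Consider the strategy that splits until $sd(U)\rho(U)\le1$, and then sweeps with $d=d(U)$.

Each speed $n$ used at $U$ satisfies $n\le d(U)$ and $(n-1)\rho(U)\le1/s$. At least half the mass of $U$ therefore has depth at least $n$ in $\mathcal T$. Hence the speed is allowed, and
$$\mu(U)\Gamma(n)\le2c_{\mathcal T}(U).\tag{6}$$
The splits cost at most $\sum_U2s\rho(U)c_{\mathcal T}(U)\le2sL\,c_{\mathcal T}(S)$. The sweep queries cost at most $2L\,c_{\mathcal T}(S)$. Together they account for the term $4sL\kappa$ in $\kappa_r$.

Let $v$ be the score of a sweep at $U$, without the cost of its own queries. By subadditivity, (5) follows if
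$$v\ge\Phi_{\mathcal T}(U)-(1+18/s)\kappa'c_{\mathcal T}(U)-\chi\mu(U).\tag{7}$$
This is immediate for $d=0$, so assume $d\ge1$.

**A tangent.** Fix the current set $X$ and write $x_h=\mu(h\mid X)$. For $Y\subseteq X$, put
$$\tilde\Phi(Y)=\mu(Y)\sum_{h:x_h>0}\frac{\sqrt{\nu(h)}}{2\sqrt{x_h}}\Big(\sqrt{\mu(h\mid Y)}-\sqrt{x_h}\Big)^2 .$$
Expanding the square shows that $\tilde\Phi-\Phi$ is additive. Thus $\tilde\Phi$ is subadditive and nonnegative, and $\tilde\Phi(X)=0$. Moreover,
$$\tilde\Phi(X\setminus Y)\le8\tilde\Phi(Y)\quad\text{if }\mu(Y)\le\mu(X)/2.\tag{8}$$

To check (8) in one coordinate, write $x=at+(1-a)t'$ with $a\le1/2$. Let $\xi=a|t-x|=(1-a)|t'-x|$. Then $(1-a)(\sqrt{t'}-\sqrt x)^2\le2\xi^2/x$. Since $at\le x$, we also have $a(\sqrt t-\sqrt x)^2\ge\xi^2/(4x)$.

**One step of the sweep.** Let $q_1,\dots,q_d$ be the queries on the heavy path of $\mathcal T$. Let $E_j\subseteq X$ consist of the states that first leave this path at $q_j$, and put $E=\bigcup_jE_j$. The light parts of these $d$ queries have masses summing to at most $\mu(U)/s$. The whole sweep removes mass at most $L\mu(U)/s$, so $\mu(E)\le\mu(X)/2$. Put $\omega=(\kappa'\Gamma(d)+\chi)\mu(U)/s$.

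Adding $\tilde\Phi-\Phi$ to both $\Phi$ and $J$ leaves $g$ unchanged. Apply the induction hypothesis to the light parts of $q_j$. Use the tree that consists of the path $q_1,\dots,q_j$, with the subtrees of $\mathcal T$ attached only at the light answers of $q_j$. Dropping nonnegative terms and summing over $j$ gives
$$\textstyle\sum_jg(q_j)\ge\tilde\Phi_{\mathcal T}(E)-\kappa'c_{\mathcal T}(X)-\omega.$$
Using the bare path instead, and then (8), gives
$$\textstyle\sum_jg(q_j)\ge\tilde\Phi(E)-\omega\ge\tilde\Phi(X\setminus E)/8-\omega.$$
Add eight times the second inequality to the first. Since $\tilde\Phi_{\mathcal T}(X)=\Phi_{\mathcal T}(X)-\Phi(X)$,
$$9d\max_qg(q)\ge\Phi_{\mathcal T}(X)-\Phi(X)-\kappa'c_{\mathcal T}(X)-9\omega.\tag{9}$$

**The whole sweep.** After $i$ queries, let $v_i$ be $\Phi(X)$ plus the scores of the removed parts. Then $v_{i+1}-v_i=\max_qg(q)$. Define
$$v^*=\Phi_{\mathcal T}(U)-\kappa'c_{\mathcal T}(U)-9\omega-\chi L\mu(U)/s.$$
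Subadditivity of $\Phi_{\mathcal T}$ and the induction hypothesis on the removed parts show that $v^*-v_i$ is at most the right side of (9). So $v^*-v_{i+1}\le(1-\frac1{9d})(v^*-v_i)$. As $v^*-v_0\le\mu(U)$, we obtain $v\ge v^*-e^{-L/9}\mu(U)$.

Now (6) and the inequality $(9+L)\chi/s+e^{-L/9}\le\chi$ give (7), and hence (5).

### A.4. The Planner

Build the tree for each of the $N^{O(\log N/\log b)}$ sequences of queries and answers that an opening can produce. By backward induction, find the opening that maximizes $\mathbb EJ(Z)$ minus its price. Run this opening and then its tree.

At a node of speed $n$, collect the $O(L/\delta^2)$ answers at level $n/(4Lbk)$. Each answer costs at most $4L\Gamma(n)/n$ and takes $4Lbk/n$ steps in expectation. Every path therefore takes $O(b^2\delta^{-2}L^5k)$ expected steps. Cutting off at twice this bound keeps half the gain, by Markov's inequality and (2).

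The price of running the tree is $O(L^2/\delta^2)$ times its cost. Thus, for a suitable $\beta=O(b^2\delta^{-2}L^5)$, the plan $\sigma$ has at most $\beta k$ steps and satisfies
$$2G(\sigma)-\mathrm{price}(\sigma)/\beta\ge\mathbb EJ(Z)-\mathrm{price}(\text{opening})$$
up to negligible error. Inequalities (4) and (5) complete the proof. ■
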